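# A short convergence analysis of line search methods with variable sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short analysis of the variable sample size line search method of Krejić and Krklec. The sample averages are assumed to be continuously differentiable and bounded below, the lack of precision to be eventually bounded away from zero, and the search directions to satisfy the descent assumption of the original paper. We prove that every accumulation point is stationary for the full sample average, unless the directions along the corresponding subsequence both diverge in norm and become orthogonal to the gradient. In particular, the original convergence theorem holds for bounded directions. Its 2011 statement omits the exception, and a two-dimensional example shows that it is false in that literal form.

**Key words:** sample average approximation, variable sample size, line search, Armijo rule, global convergence

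## 1 Introduction

We study a method for the problem

$$\min_{x\in\mathbb R^n}\hat f_{N_{max}}(x),\qquad \hat f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i), \tag{1}$$

where the sample $\xi_1,\dots,\xi_{N_{max}}$ is drawn once and then kept fixed. Problem (1) approximates the minimization of $E(F(x,\xi))$. Since the full average is expensive, iteration $k$ works with $\hat f_{N_k}$ for some $N_k\le N_{max}$.

Some variable sample size methods, such as those in [4] and [5], let the sample grow without a fixed bound and aim at the expectation itself. Others aim at (1) and allow the sample to shrink as well as grow. Bastin, Cirillo and Toint [1, 2] developed a trust region method of the second kind. Krejić and Krklec [6] adapted it to line search, and this work was continued in [7, 8].

Our subject is the main result of [6], Theorem 4.1, which asserts that all accumulation points are stationary for (1). That statement needs a correction: its hypotheses allow unbounded directions, and for these it can fail. We therefore prove, under a subset of its hypotheses, that an accumulation point is stationary except in one explicit situation. We then show that this situation does occur. It cannot occur for bounded directions or under an angle condition.

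The proof is simpler than the one in [6] for two reasons.

- **Order of the argument.** In [6], stagnation below $N_{max}$ is excluded by summing a series and examining four cases. Oscillation is excluded by another four cases, and the series is then summed again for the main theorem. We show first that the sample size becomes constant, without identifying the constant. A single limit then gives both the value of the constant and stationarity.
- **A fixed trial step.** The proof in [6], like the textbook proof [3, Proposition 1.2.1], shows that the step sizes vanish and passes to the limit in the last rejected step. We instead find one acceptable step at the limit point and use continuity. No difference quotients at moving points and no mean value theorem are needed.

The ingredients have precedents. The idea of following the returns to the largest sample size used infinitely often is taken from [6], whose sample size rules derive from [1, 2]. That a decrease available at a nonstationary point persists nearby is the principle behind Polak's algorithm models [10]. Boundedness of the directions is a standard hypothesis [3], and we claim no novelty for it.

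All statements about [6] refer to the version of June 28, 2011. We have not compared the full texts of its journal version or of [7, 8], where, as we recall, bounded directions are assumed.

Section 2 fixes the notation and assumptions, and Section 3 states the algorithm. Section 4 contains the whole proof, which relies on no cited result. The counterexample is in Section 5.

## 2 Preliminaries

Write $g_k=\nabla\hat f_{N_k}(x_k)$, and let $p_k$ be a direction with $p_k^Tg_k<0$. Fix $\beta,\eta\in(0,1)$. We call the vectors $\beta^jp_k$, $j=0,1,2,\dots$, the *trial steps* of iteration $k$. A trial step $s$ is *acceptable* if it satisfies the Armijo condition

$$\hat f_{N_k}(x_k+s)\le \hat f_{N_k}(x_k)+\eta\, s^Tg_k. \tag{2}$$

Backtracking returns the longest acceptable trial step $s_k$. Such a step exists when $\hat f_{N_k}$ is differentiable, because $\eta<1$.

The sample size is controlled by the *decrease measure*

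$$dm_k=-s_k^Tg_k>0$$

and the *lack of precision*

$$\varepsilon_\delta^N(x)=\frac{\alpha_\delta\,\hat\sigma_N(x)}{\sqrt N}.$$

Here $\hat\sigma_N^2(x)$ is the sample variance of $F(x,\xi_1),\dots,F(x,\xi_N)$, with $N\ge2$, and $\alpha_\delta>0$ is a fixed normal quantile. We abbreviate $\varepsilon_k=\varepsilon_\delta^{N_k}(x_k)$.

We use three assumptions, the last two of which concern infinite runs.

**H1** Each $\hat f_N$, $N\le N_{max}$, is continuously differentiable and bounded below.

**H2** There are $\kappa>0$ and $n_1$ such that $\varepsilon_k\ge\kappa$ for all $k\ge n_1$.

**H3** If $p_k^Tg_k\to0$ along a subsequence, then $g_k\to0$ along that subsequence.

All three hold under the hypotheses of [6, Theorem 4.1]. H1 follows from its assumptions A2 ($F$ is $C^1$ in $x$) and A4 ($F$ is bounded), H2 is stated in the theorem, and H3 is its assumption A5. That theorem also assumes a bound on $\nabla_xF$ (A3), an upper bound on $F$, and bounded iterates. We need none of these.

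## 3 The Algorithm

The following combines Algorithms 1–3 of [6] with the rule given there for the lower bound $N_k^{min}$.

**ALGORITHM 1.**

**S0** Choose integers $2\le N_0^{min}\le N_{max}$, a point $x_0$, and parameters $\delta,\eta,\beta,\gamma_3,\nu_1\in(0,1)$ and $\eta_0<1$.

**S1** Draw the sample. Set $k=0$ and $N_0=N_0^{min}$.

**S2** Evaluate $\hat f_{N_k}(x_k)$, $g_k$ and $\varepsilon_k$.

**S3** If $g_k=0$ and $N_k=N_{max}$, stop. If $g_k=0$ and $N_k<N_{max}$, perform a *reset* and return to S2. A reset raises both $N_k$ and $N_k^{min}$: to $N_{max}$ if $\varepsilon_k>0$, and by one if $\varepsilon_k=0$.

**S4** Choose $p_k$ with $p_k^Tg_k<0$.

**S5** Find $s_k$ by backtracking.

**S6** Set $x_{k+1}=x_k+s_k$ and evaluate $dm_k$.

**S7** If $dm_k<\nu_1\varepsilon_k$, set $N_k^+=N_{max}$. Otherwise start from $N=N_k$ and let $N_k^+$ be the value of $N$ obtained as follows.

- If $dm_k\ge\varepsilon_k$, lower $N$ by one as long as $dm_k>\varepsilon_\delta^N(x_k)$ and $N>N_k^{min}$.
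- If $dm_k<\varepsilon_k$, raise $N$ by one as long as $dm_k<\varepsilon_\delta^N(x_k)$ and $N<N_{max}$.

**S8** Set $N_{k+1}=N_k$ if $N_k^+<N_k$ and
$$\hat f_{N_k^+}(x_k)-\hat f_{N_k^+}(x_{k+1})<\eta_0\big(\hat f_{N_k}(x_k)-\hat f_{N_k}(x_{k+1})\big).$$
Otherwise set $N_{k+1}=N_k^+$.

**S9** If $N_{k+1}>N_k$ and the size $N_{k+1}$ has been used before, let $h(k)$ be the iteration at which its most recent earlier period of use began, and test whether
$$\hat f_{N_{k+1}}(x_{h(k)})-\hat f_{N_{k+1}}(x_{k+1})\ge\gamma_3\nu_1\big(k+1-h(k)\big)\,\varepsilon_\delta^{N_{k+1}}(x_{k+1}). \tag{3}$$
If the test is made and fails, set $N_{k+1}^{min}=N_{k+1}$. In all other cases set $N_{k+1}^{min}=N_k^{min}$.

**S10** Increase $k$ by one and return to S2.

Every step preserves $N_k^{min}\le N_k\le N_{max}$. The lower bound never decreases, and each reset and each failure of (3) raises it by at least one. Hence:

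**(P1)** Only finitely many resets and failures of (3) occur.

Directly from S7 and S8 we also have:

**(P2)** If $dm_k<\nu_1\varepsilon_k$, then $N_{k+1}=N_{max}$.

## 4 Convergence analysis

We begin with the sample size.

**Lemma 4.1.** *Suppose that Algorithm 1 does not stop and that H1 and H2 hold. Then $dm_k\to0$, and $N_k=N_{max}$ for all large $k$.*

**Proof.** Let $N=\limsup_k N_k$. The sizes are bounded integers, so $N$ occurs infinitely often. By (P1) there is $k_0\ge n_1$ such that, from iteration $k_0$ on, $N_k\le N$, no reset occurs and (3) never fails.

Call $t>k_0$ an *entry* if $N_{t-1}<N_t=N$. If $t<t'$ are consecutive entries, then test (3) is made at $k=t'-1$ with $h(k)=t$, and it is passed. Therefore

$$\hat f_N(x_t)-\hat f_N(x_{t'})\ge\gamma_3\nu_1\kappa .$$

Since $\hat f_N$ is bounded below, there are only finitely many entries. Every $k\ge k_0$ with $N_k<N$ is followed by an entry, so $N_k=N$ for all large $k$.

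For large $k$, condition (2) now gives

$$0<\eta\, dm_k\le\hat f_N(x_k)-\hat f_N(x_{k+1}).$$

Thus $\hat f_N(x_k)$ is eventually decreasing. Being bounded below, it converges, and so $dm_k\to0$. In particular $dm_k<\nu_1\kappa\le\nu_1\varepsilon_k$ for large $k$, and (P2) yields $N=N_{max}$. ∎

The main result follows.

**Theorem 4.1.** *Suppose that H1–H3 hold. Then either Algorithm 1 stops at a stationary point of $\hat f_{N_{max}}$, or it generates an infinite sequence. In the latter case, every accumulation point $x^*=\lim_{k\in K}x_k$ is a stationary point of $\hat f_{N_{max}}$, unless both*

$$\lim_{k\in K}\|p_k\|=\infty\qquad\text{and}\qquad\lim_{k\in K}\frac{p_k^Tg_k}{\|p_k\|\,\|g_k\|}=0. \tag{4}$$

*In particular, if the directions are bounded, every accumulation point is stationary.*

**Proof.** By S3 the algorithm stops only at a stationary point of $\varphi=\hat f_{N_{max}}$, so assume that it does not stop. Put $g^*=\nabla\varphi(x^*)$. By Lemma 4.1, $\hat f_{N_k}=\varphi$ for large $k$, and hence $g_k\to g^*$ along $K$.

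*Claim. If trial steps $d_k$ converge to $d$ along a subsequence of $K$, then $d^Tg^*=0$.*

Otherwise $d^Tg^*<0$, because $d_k^Tg_k<0$. Since $\eta<1$, there is then a fixed $\tau=\beta^j$ with

$$\varphi(x^*+\tau d)<\varphi(x^*)+\eta\,\tau d^Tg^*.$$

By continuity, the same inequality holds with $x_k,d_k,g_k$ in place of $x^*,d,g^*$ for all large $k$ in the subsequence. So $\tau d_k$ is an acceptable trial step. As $s_k$ is the longest one,

$$dm_k\ge-\tau d_k^Tg_k\longrightarrow-\tau d^Tg^*>0 .$$

This contradicts Lemma 4.1 and proves the claim.

If the first condition in (4) fails, then $p_k$ converges along a subsequence of $K$. The claim with $d_k=p_k$ gives $p_k^Tg_k\to0$ along it, and H3 gives $g^*=0$. This completes the proof for bounded directions.

If the first condition holds and the second fails, there are $c>0$ and a subsequence of $K$ on which $\|p_k\|\ge1$ and $p_k^Tg_k\le-c\|p_k\|\|g_k\|$. Choose trial steps with $\beta<\|d_k\|\le1$, and pass to a further subsequence on which $d_k\to d$. The claim gives $0=d^Tg^*\le-c\beta\|g^*\|$, so again $g^*=0$. ∎

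**Remark 4.1.** The exception (4) cannot occur when $n=1$, or when the angle between $p_k$ and $-g_k$ stays away from $\pi/2$. Nor can it occur when $p_k=-H_kg_k$ with bounded matrices $H_k$, since $g_k$ converges along $K$. This covers both choices made in [6, Section 5]: the negative gradient, and BFGS directions with bounded $H_k$ satisfying H3.

**Remark 4.2.** The proof never uses the formulas defining $\hat f_N$ and $\varepsilon_\delta^N$. Theorem 4.1, with the same exception, therefore also applies to the Mixed Logit variant in [6, Theorem 5.1], whose functions $\hat f_N$ are $C^1$ and nonnegative.

## 5 An example with unbounded directions

We now show that the exception cannot be deleted. The example uses the familiar fact that descent can stall when the directions become orthogonal to the gradient; compare [9, Chapter 3].

**Proposition 5.1.** *For every choice of the scalar parameters in S0, there is an infinite run of Algorithm 1 in $\mathbb R^2$ that satisfies all hypotheses of [6, Theorem 4.1] and has accumulation points, none of which is stationary.*

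**Proof.** Let the $\xi_i$ be independent and uniform on $[0,1]$, and let

$$F(x,\xi)=\sin\xi-e^{-\|x\|^2}.$$

This function is smooth and bounded and has a bounded gradient, so A2–A4 of [6] hold. Every $\hat f_N$ equals $-e^{-\|x\|^2}$ plus a constant, and its only stationary point is $0$.

Take any sample with $\xi_1\ne\xi_2$, which holds almost surely. The finitely many numbers $\varepsilon_\delta^N(x)$, $2\le N\le N_{max}$, are then positive and independent of $x$. Hence H2 holds.

Let $J$ be the rotation by $\pi/2$. Put $x_0=(1,0)^T$, $r_k=\|x_k\|^2$, $b_k=\beta^{k+1}$ and

$$p_k=-x_k+\sqrt{b_k^{-1}-1}\;Jx_k .$$

Since $g_k=2e^{-r_k}x_k$, we have

$$-p_k^Tg_k=2r_ke^{-r_k}\ge\tfrac12\|g_k\|^2 .$$

So $p_k$ is a descent direction whenever $x_k\neq0$, and H3 holds. For every $\alpha$,

$$\|x_k+\alpha p_k\|^2=r_k\Big(1-b_k+\frac{(\alpha-b_k)^2}{b_k}\Big). \tag{5}$$

By (5) and (2), $(1-b_k)r_k\le r_{k+1}<r_k$. Induction gives

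$$0<\prod_{j=1}^{\infty}(1-\beta^j)\le r_k\le1\qquad\text{for all }k.$$

Thus the algorithm never stops, and its iterates are bounded and stay away from $0$. ∎

The step of [6] that fails here is the passage from its inequality (18) to (19). There the rejected step size tends to zero while $x_k$ and $p_k$ are treated as fixed.

Adding the Wolfe curvature condition would not remove the exception. Suppose $\beta,\eta\le\frac12$, as in the experiments of [6]. Every trial value $\alpha>b_k$ is then at least $2b_k$, so by (5) it gives no decrease and is rejected. The value $\alpha=b_k$ is accepted, because it decreases the function by

$$e^{-r_k}\big(e^{b_kr_k}-1\big)\ge b_kr_ke^{-r_k}=-\tfrac12 b_k\,p_k^Tg_k .$$

By (5), every step of the example is then an exact line minimization, and so it satisfies the curvature condition too.
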